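# Sharp bounds on the probabilistic error of adaptive estimators of linear functionals

Claude

*Autonomous unpublished manuscript*

A linear functional is estimated in Gaussian noise with mean squared error at most $r^2$ over one parameter space. We give a lower bound for the probability of an error larger than $t$ over a second space, together with a finite-sample converse for every pair of intersecting convex spaces. The converse keeps the same $t$, multiplies $r$ by an absolute constant, and adds only the unconstrained minimax error probability. This sharpens a theorem of Cai and Low and shows that the sharpened bound is attained. It yields the optimal error quantiles to second order, exact error exponents, and the exact constant for the expected length of confidence intervals centred on adaptive estimators.

*Keywords:* adaptive estimation; confidence intervals; constrained risk inequality; minimax quantile; modulus of continuity; white noise model

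## 1. Introduction

Let $T$ be a linear functional of an unknown $f$, observed in the white noise model

$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad -\tfrac12\le x\le\tfrac12, \tag{1}$$

or in the sequence model

$$Y(i)=f(i)+n^{-1/2}Z_i, \tag{2}$$

with finitely or countably many independent standard normal $Z_i$. Write $\|\cdot\|$ for the $L_2$ or $\ell_2$ norm. The between-class modulus of two parameter spaces is

$$\omega_+(\epsilon,\mathcal F,\mathcal G)=\sup\{|Tg-Tf|:\ \|g-f\|\le\epsilon,\ f\in\mathcal F,\ g\in\mathcal G\}, \tag{3}$$

and $\omega(\epsilon,\mathcal F)=\omega_+(\epsilon,\mathcal F,\mathcal F)$. Over a single convex space, $\omega(n^{-1/2},\mathcal F)$ gives the order of the minimax error, both in mean square and in probability (Donoho and Liu 1991; Donoho 1994).

Over two spaces these criteria conflict. Cai and Low (2005a) showed that an estimator satisfying

$$\sup_{f\in\mathcal F_1}E_f(\hat T-Tf)^2\le r^2 \tag{4}$$

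with small $r$ must, with high probability, make a large error somewhere in $\mathcal F_2$. They deduced that honest confidence intervals centred on adaptive estimators are longer than necessary. Their bound gives the order of the penalty. It does not locate the radius at which the error probability falls from one to zero, or give the size of that probability.

This paper answers both questions. The main result, Theorem 1, bounds the smallest error probability compatible with (4) from below and from above by means of one explicit function of the modulus. It holds for every $n$ and every radius. The upper bound requires convexity, but no symmetry, nesting or regularity of the moduli.

Section 2 states this result and its asymptotic consequences. It also shows that one estimator can attain the optimal quantiles at all levels over a nested scale of spaces. Section 3 treats confidence intervals, and Section 4 contains the proofs.

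Throughout, procedures may be randomized and moduli are assumed finite. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

## 2. Sharp constrained error bounds

Let $\mathcal F_1\cap\mathcal F_2\ne\varnothing$ and $r>0$, and set

$$w(d)=\omega_+(d/\sqrt n,\mathcal F_1,\mathcal F_2),\qquad \omega_i=\omega(1/\sqrt n,\mathcal F_i),\qquad \gamma=w(1)/r .$$

The quantity to be determined is

$$\Pi(r,t)=\inf_{\hat T\text{ satisfying (4)}}\ \sup_{g\in\mathcal F_2}P_g(|\hat T-Tg|>t),\qquad t\ge0,$$

where an empty infimum is 1. Let $\Pi_0(t)$ be the same infimum over all estimators. Let $R$ be the minimax mean squared error over $\mathcal F_1$. For convex $\mathcal F_1$,

$$\omega_1^2/16\le R\le 5\omega_1^2/4. \tag{5}$$

This weak form of the bounds of Donoho and Liu is verified in Section 4.

### 2.1. Earlier results on adaptation

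Theorem 1 of Cai and Low (2005a) is the following. If (4) holds with $\gamma>1$, then for $0<\rho\le1$, $0<c<1$ and $d=\sqrt{\rho\ln\gamma^2}$,

$$\sup_{g\in\mathcal F_2}P_g\big(|\hat T-Tg|\ge c\,w(d)\big)\ge1-\frac{w(1)}{(1-c)\gamma^{1-\rho}w(d)} . \tag{6}$$

The proof uses the second moment of the likelihood ratio, following Brown and Low (1996). Duchi and Ruan (2018) extended that method to general losses. It provides lower bounds only.

More is known when the same criterion is used on every space. Under mean squared error, Lepski (1990) found a logarithmic cost of adaptation, and Cai and Low (2005b) determined the cost for convex pairs up to constant factors. Under probabilistic error, nested convex pairs incur no cost in rate (Cai and Low 2006). Exact leading constants under power losses are available for particular smoothness scales; see Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001). Shihab and Habib (2026) study the worst risk ratio over a Hölder scale. None of these results determines $\Pi(r,t)$.

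### 2.2. Matching bounds in finite samples

Define

$$B(r,t)=\sup_{d\ge0:\ w(d)>t+r}\ \Phi\left(\bar\Phi^{-1}\Big(\frac{r^2}{(w(d)-t)^2}\Big)-d\right), \tag{7}$$

where an empty supremum is 0.

**Theorem 1.** *Let $\mathcal F_1\cap\mathcal F_2\neq\varnothing$, $r>0$ and $t\ge0$. Then*

$$\Pi(r,t)\ge\max\{B(r,t),\Pi_0(t)\}. \tag{8}$$

*If both spaces are convex and $r\ge\omega_1$, then also*

$$\Pi(12r,t)\le B(r,t)+\Pi_0(t). \tag{9}$$

The lower bound is a short application of the Neyman–Pearson lemma. The main contribution is (9), in which no constant multiplies the radius or either probability. The restriction $r\ge\omega_1$ loses little, since by (5) no estimator satisfies (4) when $r<\omega_1/4$. We have not optimized the constant 12.

**Remark 1.** Inequality (8) contains (6). The Cauchy–Schwarz inequality gives $\bar\Phi(x-d)\le\bar\Phi(x)^{1/2}e^{d^2/2}$. Hence $1-B(r,t)\le re^{d^2/2}/(w(d)-t)$ whenever $w(d)>t$. Taking $d^2=\rho\ln\gamma^2$ and $t=cw(d)$ gives (6).

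**Remark 2.** The sum in (9) cannot be replaced by a maximum, whatever constant replaces 12. Given $K\ge1$, $0<p<1$ and $0<p_0<\frac12$, Section 4 constructs a sequence of convex problems with $r\ge\omega_1$ and

$$B(r,t)\le p+o(1),\qquad \Pi_0(t)\le p_0+o(1),\qquad \Pi(Kr,t)\ge p+p_0-pp_0-o(1).$$

Inequality (9) comes from a more flexible result. It starts from any two estimators and allows several constraints of each kind.

**Theorem 2.** *Let $\{\mathcal E_i\}$ and $\{\mathcal G_j\}$ be finite or countable families of convex spaces with $\mathcal E_i\cap\mathcal G_j\ne\varnothing$ for all $i,j$. Let $B_{ij}$ be the function (7) for the pair $(\mathcal E_i,\mathcal G_j)$. Suppose that $t_j\ge0$ and $r_{ij}>0$ satisfy*

$$\omega^2(1/\sqrt n,\mathcal E_i)\le r_{ij}(r_{ij}+t_j). \tag{10}$$

*For any estimators $\hat T_1$ and $\hat T_2$ there is an estimator $\hat T$ such that, for all $i$ and $j$,*

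$$E_f(\hat T-Tf)^2\le E_f(\hat T_1-Tf)^2+120\sum_j r_{ij}^2,\qquad f\in\mathcal E_i, \tag{11}$$

$$P_g\big(|\hat T-Tg|>\max\{t_j,|\hat T_2-Tg|\}\big)\le\sum_iB_{ij}(r_{ij},t_j),\qquad g\in\mathcal G_j. \tag{12}$$

When $t_j$ is large, (10) permits $r_{ij}$ to be much smaller than the minimax error over $\mathcal E_i$. The estimator can therefore retain the exact asymptotic minimax risk there.

The construction builds on several known ideas. Affine estimators with one-sided bias bounds over two spaces are due to Cai and Low (2004a). Armstrong and Kolesár (2018) used such estimators to obtain exactly optimal one-sided intervals. Juditsky and Nemirovski (2018) combine pairwise affine estimators by maxima and minima. Moving an estimator only as far as a bound requires is in the spirit of Efron and Morris (1971) and Bickel (1983). The additional steps here are to tune the affine estimators to all the two-point inequalities in (7) at once, and to control both tails without losing a factor of two.

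### 2.3. Optimal quantiles and error exponents

Now let $n\to\infty$, with $r=r_n$, and put

$$\lambda=2\sqrt{\ln\gamma},\qquad w_*=w(\lambda).$$

**Condition B.** The spaces $\mathcal F_1$ and $\mathcal F_2$ are convex, $\gamma\to\infty$, $\omega_2=o(w_*)$, and $R\le(1-1/\lambda)r^2$ for large $n$.

Condition A of Cai and Low (2005a) implies Condition B when $r=K\omega_1$ with fixed $K\ge2$, because it gives $\gamma\to\infty$, $\omega_2=O(w(1))$ and $w_*/w(1)\to\infty$. Condition B also allows $r^2/R\to1$.

For $0<\alpha<1$ let

$$Q(\hat T,\alpha)=\inf\Big\{t\ge0:\sup_{g\in\mathcal F_2}P_g(|\hat T-Tg|>t)\le\alpha\Big\},$$

and let $Q(\alpha)$ be its infimum over estimators satisfying (4).

**Corollary 1.** *Under Condition B, for every fixed $0<\alpha<1$,*

$$Q(\alpha)=\omega_+\left(\frac{2\sqrt{\ln\gamma}+z_\alpha}{\sqrt n},\mathcal F_1,\mathcal F_2\right)\big(1+o(1/\lambda)\big). \tag{13}$$

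For a power modulus the term $z_\alpha$ has a relative effect of order $1/\lambda$. Thus (13) identifies both the critical radius $w_*$ and the Gaussian shape of the transition around it.

The next result describes the probability on either side of the transition. Its extra assumption holds if $\omega_+(\epsilon,\mathcal F_1,\mathcal F_2)\sim C\epsilon^\tau$ as $\epsilon\to0$ and $\lambda/\sqrt n\to0$.

**Corollary 2.** *Assume Condition B, and suppose that for some $\tau>0$ we have $w(a\lambda)/w_*\to a^\tau$ for all $a>0$. Let $t=w(\sqrt{\rho\ln\gamma^2})$. If $0<\rho<2$, then*

$$1-\Pi(r,t)=\gamma^{-(\sqrt2-\sqrt\rho)^2+o(1)}. \tag{14}$$

*If $\rho>2$, then $\Pi(r,t)\to0$ and*

$$\Pi(r,t)=\gamma^{o(1)}\max\big\{\gamma^{-(\sqrt\rho-\sqrt2)^2},\ \Pi_0(t)\big\}. \tag{15}$$

The transition therefore occurs at $\rho=2$, outside the range of (6). Even with $c\uparrow1$, (6) gives only the exponent $1-\rho$, which is smaller than the true exponent by $(1-\sqrt{2\rho})^2$.

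To attain (13) one need not know $\alpha$, nor which member of a nested scale is $\mathcal F_2$.

**Theorem 3.** *Let $\mathcal F_1$ be convex and $r^2>R$. Let $\mathscr C$ be any collection of convex spaces that meet $\mathcal F_1$ and are totally ordered by inclusion. There is a single sequence of estimators $\hat T$ satisfying (4) with the following property. For every $\mathcal F_2\in\mathscr C$ that satisfies Condition B and*

$$\omega\big(\sqrt{(\ln\lambda)/n},\mathcal F_2\big)=o(w_*), \tag{16}$$

*and every $0<\alpha<1$, the quantile $Q(\hat T,\alpha)$ has the expansion (13).*

### 2.4. Example

In model (1) let $Tf=f(0)$, and let $F(\beta,M)$ consist of the functions with $|f(x)-f(y)|\le M|x-y|^\beta$. Take $\mathcal F_1=F(\beta_1,M)$ and $\mathcal F_2=F(\beta,M)$, where $0<\beta<\beta_1\le1$. Put

$$\Delta=M^{1/(2\beta+1)}\left(\frac{(\beta+1)(2\beta+1)}{4\beta^2}\,\epsilon^2\right)^{\beta/(2\beta+1)},\qquad b=(\Delta/M)^{1/\beta}.$$

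For small $\epsilon$ the function $(\Delta-M|x|^\beta)_+$ belongs to $\mathcal F_2$ and has norm $\epsilon$. Conversely, suppose that $f\in\mathcal F_1$, $g\in\mathcal F_2$ and $|g(0)-f(0)|>\Delta+Mb^{\beta_1}$. Then $|g(x)-f(x)|>\Delta-M|x|^\beta$ for $|x|\le b$, so $\|g-f\|>\epsilon$. Hence

$$\Delta\le\omega_+(\epsilon,\mathcal F_1,\mathcal F_2)\le\Delta(1+b^{\beta_1-\beta}).$$

The same argument gives $\Delta\le\omega(\epsilon,\mathcal F_2)\le2\Delta$, and similarly for $\mathcal F_1$.

Suppose that $(1+(\ln n)^{-1/3})R\le r^2\le KR$ for a constant $K$. Then

$$\ln\gamma=\theta\ln n+O(1),\qquad \theta=\frac{\beta_1-\beta}{(2\beta_1+1)(2\beta+1)},$$

and Condition B and (16) hold. Formula (13) becomes

$$Q(\alpha)=C_\beta\Big(\frac{\ln n}{n}\Big)^{\beta/(2\beta+1)}\left(1+\frac{\beta z_\alpha+o(1)}{(2\beta+1)\sqrt{\theta\ln n}}\right), \tag{17}$$

where

$$C_\beta=M^{1/(2\beta+1)}\left(\frac{(\beta+1)(\beta_1-\beta)}{\beta^2(2\beta_1+1)}\right)^{\beta/(2\beta+1)}.$$

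The leading term has the form familiar from Lepski and Spokoiny (1997) for power losses. The largest constant obtainable from (6) is $2^{-\beta/(2\beta+1)}C_\beta$.

By Theorem 3, one estimator has maximum risk $(1+o(1))R$ over $F(\beta_1,M)$ and attains both terms of (17) for all $\beta<\beta_1$ and all $\alpha$.

## 3. Consequences for confidence intervals

Call an interval *honest* if its coverage probability is at least $1-\alpha$ throughout $\mathcal F_2$. Among honest fixed length intervals whose centre satisfies (4), the infimum of the lengths is $2Q(\alpha)$. Corollary 1 therefore settles that case.

### 3.1. Variable length intervals centred on adaptive estimators

Write $|CI|$ for the length of an interval. Theorem 2 of Cai and Low (2005a) bounds the maximum expected length below by a multiple of $w(\lambda/\sqrt2)$. They construct an interval of this order for two Lipschitz classes. The next theorem gives the exact constant for general convex spaces.

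**Theorem 4.** *Assume Condition B, fix $0<\alpha<1$, and consider honest intervals whose centre satisfies (4).*

*(i) Every such interval has*

$$\sup_{g\in\mathcal F_2}E_g|CI|\ge\big(2(1-\alpha)-o(1)\big)w_*. \tag{18}$$

*(ii) There is such an interval with maximum expected length $(2(1-\alpha)+o(1))w_*$ over $\mathcal F_2$. Its centre has maximum mean squared error $(1+o(1))w_*^2$ over $\mathcal F_2$, which is asymptotically the least possible under (4).*

*(iii) If $\mathcal F_1\subset\mathcal F_2$, then for each $\epsilon>0$ there is such an interval whose maximum expected length is at most $(2(1-\alpha)+\epsilon+o(1))w_*$ over $\mathcal F_2$ and is $O(\omega_2)$ over $\mathcal F_1$.*

When $\omega_2=O(w(1))$ and $\alpha<\frac12$, the order over $\mathcal F_1$ in (iii) is the best possible for any honest interval (Cai and Low 2004b). The factor $1-\alpha$ is attained by collapsing the interval at random, a device used only to show that (18) is sharp. Without it, the construction in (ii) has maximum expected length $(2+o(1))w_*$ and coverage tending to one.

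**Example.** For the Lipschitz classes of Section 2.4, the optimal maximum expected length is asymptotic to $2(1-\alpha)C_\beta(\ln n/n)^{\beta/(2\beta+1)}$.

### 3.2. Risk of the centre of a fixed length interval

Theorem 1 can also be read with the length prescribed. Put

$$\Gamma(t,\alpha)=\sup_{d\ge0}\,(w(d)-t)_+^2\,\bar\Phi(d-z_\alpha).$$

**Corollary 3.** *Let $\mathcal F_1$ and $\mathcal F_2$ be convex with a common point. If $\hat T\pm t$ is honest, then*

$$\sup_{f\in\mathcal F_1}E_f(\hat T-Tf)^2\ge\max\{\omega_1^2/16,\ \Gamma(t,\alpha)\}.$$

*Conversely, suppose that $0<\alpha'<\alpha-\Pi_0(t)$ and $r^2>\max\{\omega_1^2,\Gamma(t,\alpha')\}$. Then there is an honest interval $\hat T\pm t$ whose centre has mean squared error at most $144r^2$ over $\mathcal F_1$.*

## 4. Proofs

Let $Z$ denote a standard normal variable. Put $h=\bar\Phi^{-1/2}$ and

$$q(r,z)=\sup_{d\ge0}\{w(d)-r\,h(d-z)\}.$$

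Since $h>1$, the inequality $w(d)\le t+rh(d-z)$ is automatic when $w(d)\le t+r$. For other $d$ it says that the corresponding term in (7) is at most $\bar\Phi(z)$. Therefore

$$B(r,t)\le\bar\Phi(z)\quad\Longleftrightarrow\quad q(r,z)\le t. \tag{19}$$

Let $w_o(d)$ be the ordered modulus, defined like $w(d)$ but without the absolute value in (3). For convex spaces with a common point it is non-negative and non-decreasing. Taking convex combinations of pairs shows that it is concave. Since $w$ is the larger of the ordered moduli of $T$ and $-T$,

$$w(d)\le w(d')\le(d'/d)\,w(d),\qquad 0<d\le d'. \tag{20}$$

The same holds for $\omega(\cdot,\mathcal F)$ when $\mathcal F$ is convex.

The first lemma is a form of the bias–variance result of Donoho (1994) and Cai and Low (2004a). We include a proof that needs no closedness or boundedness.

**Lemma 1.** *Let $\mathcal F$ and $\mathcal G$ be non-empty and convex, and let $s\ge0$. Suppose that $Tg-Tf\le a+s\sqrt n\|g-f\|$ for all $f\in\mathcal F$ and $g\in\mathcal G$. Then there is a statistic $S$, normal with variance $s^2$ under every parameter, such that $E_fS\le Tf$ on $\mathcal F$ and $E_gS\ge Tg-a$ on $\mathcal G$.*

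**Proof.** The convex set $\{(g-f,Tg-Tf):f\in\mathcal F,\ g\in\mathcal G\}$ is disjoint from the open convex set $\{(u,y):y>a+s\sqrt n\|u\|\}$. By the Hahn–Banach theorem, some functional $\mu y-\langle\psi,u\rangle$ is at most a number $c_0$ on the first set and exceeds $c_0$ on the second. Comparing points with the same $u$ shows that $\mu>0$, so we may take $\mu=1$.

Then $c_0\le a+s\sqrt n\|u\|-\langle\psi,u\rangle$ for all $u$. This gives $c_0\le a$ and $\|\psi\|\le s\sqrt n$. Consequently

$$c:=\inf_{f\in\mathcal F}\{Tf-\langle\psi,f\rangle\}\ge Tg-\langle\psi,g\rangle-a,\qquad g\in\mathcal G.$$

The statistic $c+\int\psi\,dY$, or $c+\sum\psi(i)Y(i)$ in model (2), has the required means and variance at most $s^2$. Add independent centred normal noise to make the variance $s^2$. ∎

Suppose that $\mathcal F$ is convex and $\omega(x/\sqrt n,\mathcal F)\le v$, where $x>0$. By (20), Lemma 1 applies with $\mathcal G=\mathcal F$, $a=v$ and $s=v/x$. The normal estimator $\hat A=S+v/2$ then satisfies

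$$\operatorname{sd}(\hat A)=v/x,\qquad \sup_{f\in\mathcal F}|E_f\hat A-Tf|\le v/2. \tag{21}$$

Write $\hat A_i$ for this estimator when $\mathcal F=\mathcal F_i$, $x=1$ and $v=\omega_i$. Its mean squared error over $\mathcal F_i$ is at most $5\omega_i^2/4$, which proves the upper bound in (5).

For the lower bound, no test between two parameters at distance at most $n^{-1/2}$ has both error probabilities below $\bar\Phi(\frac12)>\frac14$. At one of the two parameters, any estimator thus errs by at least half the difference in $T$ with probability greater than $\frac14$.

The next lemma is the main step.

**Lemma 2.** *Let $\mathcal F_1$ and $\mathcal F_2$ be convex with a common point. Let $r>0$ and $t\ge0$ satisfy $\omega_1^2\le r(r+t)$. There are statistics $L$ and $U$, with values in $[-\infty,\infty]$ and not necessarily ordered, such that*

$$E_f\{(L-Tf)_+^2+(Tf-U)_+^2\}\le120r^2,\qquad f\in\mathcal F_1, \tag{22}$$

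$$P_g(L<Tg-t\ \text{ or }\ U>Tg+t)\le B(r,t),\qquad g\in\mathcal F_2. \tag{23}$$

**Proof.** If $B(r,t)=1$, take $L=-\infty$ and $U=\infty$. If $B(r,t)=0$, then $|Tg-Tf|\le t+r$ for all $f\in\mathcal F_1$ and $g\in\mathcal F_2$. The constants $L=\sup_{\mathcal F_2}Tg-t$ and $U=\inf_{\mathcal F_2}Tg+t$ then suffice.

Otherwise write $B(r,t)=\bar\Phi(z)$ and set

$$k=\sqrt{1+t/r},\qquad \kappa=(k+1)/2,\qquad N=\max\{|z|,\kappa\},\qquad \delta=1/N.$$

Thus $N\ge\kappa\ge1$ and $t/r=4\kappa(\kappa-1)$.

The normal hazard rate $m=\phi/\bar\Phi$ is increasing and satisfies $x<m(x)<x+1/x$ for $x>0$. Since $h'=hm/2$, the function $h$ is convex and $h'$ maps $\mathbb R$ onto $(0,\infty)$. Concavity of $\ln\bar\Phi$ gives

$$\bar\Phi(x+y)\le\bar\Phi(x)e^{-m(x)y},\qquad x,y\in\mathbb R. \tag{24}$$

*Step 1: one tail.* We construct $L_0$ such that, for $f\in\mathcal F_1$ and $g\in\mathcal F_2$,

$$E_f(L_0-Tf)_+^2\le\tfrac12e^{9/2}r^2,\qquad P_g(L_0<Tg-t)\le\bar\Phi(z+\delta). \tag{25}$$

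By (19), the convex sets $\{(d,y):d\ge0,\ y\le w_o(d)\}$ and $\{(d,y):d\in\mathbb R,\ y>t+rh(d-z)\}$ are disjoint. A separating line cannot be vertical. Its slope $s$ is non-negative because $w_o\ge0$. If $s=0$, then $w_o\le t+r$ everywhere, and $L_0=\sup_{\mathcal F_2}Tg-t$ satisfies (25).

If $s>0$, choose $x$ with $rh'(x)=s$ and put $u=rh(x)$, so that $s=um(x)/2$. Raising the line until it is tangent to the convex curve gives

$$w_o(d)\le a+sd\quad(d\ge0),\qquad a=t+u-s(z+x).$$

In particular $a\ge0$, that is,

$$t/r\ge h(x)\{m(x)(z+x)/2-1\}.$$

If $x>2N$, then $h(x)>h(2)>4$, $m(x)>2N$ and $z+x>N$. This would give $t/r>4(N^2-1)\ge4\kappa(\kappa-1)=t/r$. Hence $x\le2N$, and

$$m(x)\delta\le m(2N)/N\le5/2. \tag{26}$$

Take $S$ from Lemma 1 with these $a$ and $s$, and define

$$L_0=S+a-t+s(z+\delta)=S+u-s(x-\delta).$$

The first expression gives the probability bound in (25). The second, together with (24) and $\bar\Phi(x)=r^2/u^2$, gives

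$$P_f(L_0-Tf>y)\le\bar\Phi\Big(x-\delta+\frac{y-u}{s}\Big)\le\frac{r^2}{u^2}\exp\Big(2+m(x)\delta-\frac{2y}{u}\Big).$$

Multiply by $2y$, integrate over $y>0$ and use (26). This completes the proof of (25).

Applying the construction to $-T$ gives $U_0$ with the same bounds for $E_f(Tf-U_0)_+^2$ and $P_g(U_0>Tg+t)$.

*Step 2: the risk bound.* Let $v=kr$, so that $v\ge\omega_1$. By (21) there is a normal estimator $\hat A$ with standard deviation $v$ and absolute bias at most $v/2$ on $\mathcal F_1$. Put

$$b=t-\kappa v,\qquad L=\max\{L_0,\hat A-b\},\qquad U=\min\{U_0,\hat A+b\}.$$

Here $b/v=k-1/k-\kappa\ge(k-3)/2$. Using $y_+^2\le4e^{y-2}$, we obtain

$$E_f(\hat A-b-Tf)_+^2\le v^2E(Z+2-k/2)_+^2\le4e^{1/2}k^2e^{-k/2}r^2\le64e^{-3/2}r^2.$$

The same bound holds for $E_f(Tf-\hat A-b)_+^2$. Since $e^{9/2}+128e^{-3/2}<120$, (22) follows.

*Step 3: both tails.* Fix $g\in\mathcal F_2$ and let $\mu=(E_g\hat A-Tg)/v$. The event $L<Tg-t$ requires both $L_0<Tg-t$ and $\hat A<Tg-\kappa v$, and similarly for $U$. The left side of (23) is therefore at most $\bar\Phi(y_1)+\bar\Phi(y_2)$, where $y_1\le y_2$ are the two numbers $\max\{z+\delta,\kappa\pm\mu\}$. They satisfy

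$$y_1\ge z+\delta,\qquad y_1+y_2\ge2\kappa,\qquad y_2\ge\kappa\ge1.$$

Consider the interval $I=[\max\{z,-y_2\},y_1]$, which lies in $[-y_2,y_2]$. If $z\le-y_2$, its length is at least $2\kappa\ge1/y_2$. If $z>-y_2$, then $|z|\le y_2$, so $N\le y_2$ and the length is at least $\delta\ge1/y_2$. In both cases

$$\bar\Phi(z)-\bar\Phi(y_1)\ge\int_I\phi\ge\frac{\phi(y_2)}{y_2}\ge\bar\Phi(y_2).$$

This proves (23). ∎

**Proof of Theorem 2.** Given any $L$ and $U$, define

$$\hat T=\text{the point of }\big[\min\{L,\hat T_2\},\ \max\{U,\hat T_2\}\big]\text{ nearest to }\hat T_1. \tag{27}$$

The interval contains $\hat T_2$, so $\hat T$ is well defined and finite. Also $\min\{\hat T_1,U\}\le\hat T\le\max\{\hat T_1,L\}$. Hence, for every real $y$,

$$(\hat T-y)^2\le(\hat T_1-y)^2+(L-y)_+^2+(y-U)_+^2, \tag{28}$$

$$|\hat T-y|\le\max\{|\hat T_2-y|,\ y-L,\ U-y\}. \tag{29}$$

Let $L_{ij}$ and $U_{ij}$ be given by Lemma 2 for $(\mathcal E_i,\mathcal G_j,r_{ij},t_j)$. Use (27) with

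$$L=\sup_j\inf_iL_{ij},\qquad U=\inf_j\sup_iU_{ij}.$$

For each $i$ we have $(L-y)_+^2\le\sum_j(L_{ij}-y)_+^2$, and likewise for $U$. Thus (22) and (28) give (11).

For $g\in\mathcal G_j$, (23) shows that $L\ge Tg-t_j$ and $U\le Tg+t_j$ outside an event of probability at most $\sum_iB_{ij}(r_{ij},t_j)$. Now (29) gives (12). ∎

**Proof of Theorem 1.** Clearly $\Pi(r,t)\ge\Pi_0(t)$. Let $\hat T$ satisfy (4), and suppose that $t+r<\Delta<w(d)$. Choose $f\in\mathcal F_1$ and $g\in\mathcal F_2$ with $\sqrt n\|g-f\|\le d$ and $|Tg-Tf|\ge\Delta$. Define $x$ by $\bar\Phi(x)=r^2/(\Delta-t)^2$. Chebyshev's inequality gives

$$P_f(|\hat T-Tg|\le t)\le\bar\Phi(x).$$

By the Neyman–Pearson lemma, the same event has $P_g$-probability at most $\bar\Phi(x-d)$. Letting $\Delta\uparrow w(d)$ and taking the supremum over $d$ proves (8).

For (9), apply Theorem 2 to the single pair $(\mathcal F_1,\mathcal F_2)$. Take $\hat T_1=\hat A_1$, and take $\hat T_2$ with maximum error probability at most $\Pi_0(t)+\epsilon$. The resulting estimator has risk at most $(120+\frac54)r^2\le(12r)^2$ over $\mathcal F_1$. Its error probability over $\mathcal F_2$ is at most $B(r,t)+\Pi_0(t)+\epsilon$. Let $\epsilon\downarrow0$. ∎

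**Proof of Remark 2.** Use model (2) in two dimensions with $n=1$. Let $z=z_p$, $a=z_{p_0}>0$, $D\to\infty$ and $u=D^{-2}$. Take $\mathcal F_1=\{0\}$, and let $\mathcal F_2$ be the triangle with vertices $0$ and $g_\pm=(D,\pm a)$. Set

$$Tg=g(2)/a,\qquad t=1-u,\qquad r^2=u^2\bar\Phi(D-z).$$

Since $w(d)\le\min\{1,d/D\}$, we have $B(r,t)\le\bar\Phi(z-1/D)$. The estimator $u\operatorname{sign}Y(2)$ shows that $\Pi_0(t)\le\bar\Phi(a(1-2u))$.

Suppose that $E_0\hat T^2\le K^2r^2$. The events $S_\pm=\{|\hat T\mp1|\le t\}$ are disjoint, and $P_0(S_\pm)\le K^2e^{-(D-z)^2/2}$ for large $D$. Fix $\eta>0$. On $\{Y(1)\le D-z-\eta,\ |Y(2)|\le\sqrt D\}$, the likelihood ratio of $g_\pm$ to $0$ is at most $\exp\{(D-z)^2/2-D\eta+a\sqrt D\}$. Hence

$$P_{g_\pm}\big(S_\pm\cap\{Y(1)\le D-z-\eta\}\big)\to0.$$

The law of $Y(1)$ is the same under $g_+$ and $g_-$. Given $Y(1)$, the two success probabilities average at most $\Phi(a)$, the optimum for testing $N(a,1)$ against $N(-a,1)$. Their unconditional average is therefore at most $\Phi(z+\eta)\Phi(a)+o(1)$. Let $\eta\downarrow0$. ∎

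The asymptotic results need an evaluation of $q$.

**Lemma 3.** *Assume (20) and $\gamma\to\infty$, and fix $A\ge1$. Uniformly for $\lambda/A\le D\le A\lambda$ and $r\lambda^{-A}\le r'\le r$,*

$$q(r',D-\lambda)=w(D)\{1+O(\lambda^{-2}\ln\lambda)\}.$$

**Proof.** We have $r=w(1)e^{-\lambda^2/4}$, and $e^{x^2/4}\le h(x)\le3\sqrt x\,e^{x^2/4}$ for $x\ge1$. Put $\eta=(2A+6)(\ln\lambda)/\lambda$.

For the lower bound take $d=D-\eta$. By (20), $w(d)\ge(1-\eta/D)w(D)$. Moreover

$$r'h(\lambda-\eta)=O(w(1)\lambda^{-A-5/2})=O(w(D)\lambda^{-2}).$$

For the upper bound, any $d\le D+\eta$ has $w(d)\le(1+\eta/D)w(D)$. If $d>D+\eta$, put $x=d-D+\lambda>\lambda+\eta$. Then $d\le Ax$, so

$$w(d)\le Ax\,w(1),\qquad r'h(x)\ge w(1)\lambda^{-A}e^{(x^2-\lambda^2)/4}.$$

The function $e^{x^2/4}/x$ increases for $x\ge\sqrt2$, and $\lambda^{-A}e^{\lambda\eta/2}=\lambda^3\ge A(\lambda+\eta)$ for large $\lambda$. Thus $w(d)-r'h(x)\le0$ for all these $d$. ∎

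Under Condition B, let $\hat T_1$ have risk at most $(1-1/(2\lambda))r^2$ over $\mathcal F_1$, and put $r'=r/\lambda$. If $t/w_*$ is bounded away from zero, then (5) gives $\omega_1^2\le16r^2\le r't$ for large $n$. Lemma 2 thus applies to $(r',t)$. Since $120r'^2=o(r^2/\lambda)$, the estimator (27) satisfies (4) for large $n$, whatever $\hat T_2$ is. We call it the *basic estimator at radius $t$*.

**Proof of Corollary 1.** By (8) and (19), $Q(\alpha)\ge q(r,z_\alpha)$. Lemma 3 gives the lower bound.

Fix $\epsilon>0$ and let $t=q(r',z_\alpha+\epsilon)$. By Lemma 3 and (20), $t\sim w_*$ and

$$t\le w(\lambda+z_\alpha)\{1+(\epsilon+o(1))/\lambda\}.$$

The basic estimator at radius $t$ with $\hat T_2=\hat A_2$ has error probability at most $\bar\Phi(z_\alpha+\epsilon)+5\omega_2^2/(4t^2)$. This is below $\alpha$ for large $n$. Since $\epsilon$ is arbitrary, (13) follows. ∎

**Proof of Corollary 2.** Put $a=\sqrt{\rho/2}$, so that $t=w(a\lambda)$. For fixed $0<\epsilon<a$ and large $n$, Lemma 3 and the assumption on $w$ give

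$$q(r',(a-1-\epsilon)\lambda)<t<q(r,(a-1+\epsilon)\lambda).$$

By (19),

$$\bar\Phi((a-1+\epsilon)\lambda)\le B(r,t)\le B(r',t)\le\bar\Phi((a-1-\epsilon)\lambda). \tag{30}$$

Also $\bar\Phi(c\lambda)=\gamma^{-2c^2+o(1)}$ for fixed $c>0$, and $2(a-1)^2=(\sqrt\rho-\sqrt2)^2$.

Let $\rho>2$. The basic estimator gives $\Pi(r,t)\le B(r',t)+\Pi_0(t)$, and $\Pi_0(t)\le5\omega_2^2/(4t^2)\to0$. With (8) and (30), this proves (15) and $\Pi(r,t)\to0$.

Let $\rho<2$. Then (8) and (30) give the upper bound in (14). For the lower bound put $K=t+(\lambda+1)\omega_2$. Use the basic estimator with $\hat T_2=\hat A_2+V$, where $V$ is uniform on $[-K,K]$ and independent of everything else. For $g\in\mathcal F_2$, the event

$$\{L\ge Tg-t,\quad U\le Tg+t,\quad |\hat A_2-Tg|\le K-t\}$$

has probability at least $1-B(r',t)-2\bar\Phi(\lambda)$. Conditionally on it, $|\hat T_2-Tg|\le t$ has probability $t/K$. By (29),

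$$1-\Pi(r,t)\ge(t/K)\{1-B(r',t)-\gamma^{-2}\}.$$

Here $t/K\ge1/\lambda$ for large $n$, and $2(1-a)^2<2$. Now (30) proves (14). ∎

**Proof of Theorem 3.** We first construct $\hat T_2$ by intersecting intervals, as in Lepski (1990) and Goldenshluger and Nemirovski (1997).

For $k\ge1$ let $x_k=2\sqrt{\ln(k+1)}$. Let $\mathcal H_k$ be the union of those $\mathcal G\in\mathscr C$ with $\omega(x_k/\sqrt n,\mathcal G)\le2^kr$. Because $\mathscr C$ is totally ordered, $\mathcal H_k$ is convex and satisfies the same inequality. Since $x_{k+1}\le2x_k$, (20) gives $\mathcal H_k\subset\mathcal H_{k+1}$.

By (21) there is a closed interval $I_k$ of length $2^{k+2}r$ whose non-coverage probability on $\mathcal H_k$ is at most $2\bar\Phi(x_k)\le(k+1)^{-2}$. Put $I_k=\mathbb R$ if $\mathcal H_k$ is empty. Take the least $k$ for which $\bigcap_{i\ge k}I_i$ is non-empty, and let $\hat T_2$ be the point of this intersection nearest to zero. If there is no such $k$, put $\hat T_2=0$. Whenever $Tg\in I_i$ for all $i\ge k$, both $Tg$ and $\hat T_2$ lie in $I_k$. Hence

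$$P_g(|\hat T_2-Tg|>2^{k+2}r)\le1/k,\qquad g\in\mathcal H_k.$$

Let $\mathcal F_2$ be as in the theorem, and choose $k$ with $w_*/4<2^{k+2}r\le w_*/2$. Since $\gamma\le w_*/r\le\lambda\gamma$, we have $k\asymp\lambda^2$. By (16) and (20), $\mathcal F_2\subset\mathcal H_k$ for large $n$. Thus

$$\sup_{g\in\mathcal F_2}P_g(|\hat T_2-Tg|>w_*/2)\to0. \tag{31}$$

Next put $\eta=(1-R/r^2)/2$, and choose $\hat T_1$ with risk at most $(1-\eta)r^2$ over $\mathcal F_1$. For $j\ge1$ set

$$t_j=re^{\sqrt j},\qquad r_j=rj^{-2}\sqrt{\eta/600}.$$

For integers $|l|\le j^2$, let $\mathcal G_{jl}$ be the union of those $\mathcal G\in\mathscr C$ for which the pair $(\mathcal F_1,\mathcal G)$ satisfies $q(r_j,l/j)\le t_j$. Retain the indices with $\mathcal G_{jl}\ne\varnothing$ and $r_jt_j\ge16r^2$. Each retained $\mathcal G_{jl}$ is convex, meets $\mathcal F_1$ and satisfies the same bound on $q$. Condition (10) holds by (5).

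Apply Theorem 2 to $\mathcal F_1$ and the family $(\mathcal G_{jl},r_j,t_j)$. Since $120\sum_j(2j^2+1)r_j^2\le\eta r^2$, the resulting $\hat T$ satisfies (4). By (19),

$$P_g\big(|\hat T-Tg|>\max\{t_j,|\hat T_2-Tg|\}\big)\le\bar\Phi(l/j),\qquad g\in\mathcal G_{jl}. \tag{32}$$

This estimator depends on neither $\mathcal F_2$ nor $\alpha$.

Now fix $\mathcal F_2$, $\alpha$ and $\epsilon>0$. Let $j$ be the least index with $t_j\ge(1+\epsilon/\lambda)w(\lambda+z_\alpha)$, and let $l=\lceil j(z_\alpha+\epsilon/2)\rceil$. Then $\sqrt j\sim\lambda^2/4$ and $t_j/t_{j-1}=1+O(\lambda^{-2})$, so

$$t_j=w(\lambda+z_\alpha)\{1+(\epsilon+o(1))/\lambda\}.$$

For large $n$ we have $\eta\ge1/(2\lambda)$, and hence $r\lambda^{-9}\le r_j\le r$. We also have $r_jt_j\ge16r^2$ and $|l|\le j^2$. Lemma 3 and (20) give

$$q(r_j,l/j)\le w(\lambda+z_\alpha)\{1+(\epsilon/2+o(1))/\lambda\}\le t_j.$$

Thus $(j,l)$ is retained and $\mathcal F_2\subset\mathcal G_{jl}$. By (31) and (32), the error probability at radius $t_j$ is at most $\bar\Phi(z_\alpha+\epsilon/2)+o(1)$, which is eventually below $\alpha$. Since $\epsilon$ is arbitrary, this gives the upper bound for $Q(\hat T,\alpha)$. The lower bound is Corollary 1. ∎

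**Proof of Theorem 4.** Fix $0<\epsilon<1$. For each fixed $z$, Lemma 3 gives $q(r,z)\sim w_*$. Hence $B(r,(1-\epsilon)w_*)\to1$ by (19). By (8), any centre satisfying (4) has

$$P_{g_n}\big(|\hat T-Tg_n|>(1-\epsilon)w_*\big)\to1$$

for some $g_n\in\mathcal F_2$. Intersecting this event with the coverage event shows that $|CI|\ge2(1-\epsilon)w_*$ with probability at least $1-\alpha-o(1)$. This proves (i). The display also proves the lower bound for the mean squared error in (ii).

To construct the centre, let $t=q(r',\sqrt\lambda)$, so that $t\sim w_*$ and $B(r',t)\to0$. Take $\hat T_1$, $L$ and $U$ as for the basic estimator at radius $t$.

By (20), Lemma 1 applies with $a=w_*$ and $s=w_*/\lambda\le\gamma r$. Let $L'=S-2w_*$. On $\mathcal F_1$,

$$E_f(L'-Tf)_+^2\le s^2E(Z-2\lambda)_+^2\le\gamma^2r^2e^{-2\lambda^2}=\gamma^{-6}r^2.$$

On $\mathcal F_2$ we have $Tg-L'\le3w_*+s|Z|$. Define $U'$ in the same way from $-T$.

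Use (27) with $\hat T_2=\hat A_2$, replacing $L$ by $L''=\max\{L,L'\}$ and $U$ by $U''=\min\{U,U'\}$. By (28), the resulting $\hat T$ satisfies (4) for large $n$.

For $g\in\mathcal F_2$ put $V=\max\{0,Tg-L'',U''-Tg\}$. Uniformly in $g$, we have $P_g(V>t)\to0$ and $E_gV^4=O(w_*^4)$. The Cauchy–Schwarz inequality and (29) give

$$E_g(\hat T-Tg)^2\le\tfrac54\omega_2^2+t^2+\{E_gV^4\,P_g(V>t)\}^{1/2}=(1+o(1))w_*^2.$$

Let $K\ge\alpha^{-1/2}$, and let $J$ be an independent Bernoulli variable with mean $p=(1-\alpha)/(1-K^{-2})$. Define

$$CI=\hat T\pm J\big(|\hat T-\hat A_2|+2K\omega_2\big).$$

When $J=1$ this interval contains $\hat A_2\pm2K\omega_2$, whose non-coverage probability is at most $K^{-2}$. Thus $CI$ is honest. For $g\in\mathcal F_2$,

$$E_g|CI|\le2p\big[\{E_g(\hat T-Tg)^2\}^{1/2}+2(K+1)\omega_2\big].$$

Letting $K\to\infty$ with $K\omega_2=o(w_*)$ proves (ii). For (iii), take $K$ large and fixed. On $\mathcal F_1\subset\mathcal F_2$ the root mean squared error is at most $r\le w(1)\le\omega_2$, which gives the stated order. ∎

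**Proof of Corollary 3.** By (19), $B(r,t)\le\alpha$ if and only if $\Gamma(t,\alpha)\le r^2$. The first assertion now follows from (5) and (8). For the second, (9) gives $\Pi(12r,t)\le\alpha'+\Pi_0(t)<\alpha$. ∎
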